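# When the Sensitivity Parameter Is Identified: Exogenous Confounders and Factor-structured Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng, Wu, D'Amour and Franks (2022) bound causal effects on multiple outcomes in terms of one unidentified parameter, the fraction of treatment variance due to latent confounders. We ask what remains unidentified in their structural model if the confounders are independent of the covariates. For a binary treatment, usually nothing does. If the propensity score is continuously distributed and the outcome error has an exponential moment, then all conditional effects are identified, unless the error is exactly uniform modulo some period. The response surface and the assignment mechanism are arbitrary, and no exclusion restriction or null control is used. Even in the exceptional case, at most two values survive at each covariate value. Counterexamples show that the exception occurs, and that the result fails for stretched-exponential tails and for three treatment levels. With multiple outcomes, the noise may depend arbitrarily on treatment and covariates, and constant confounder covariance alone can determine the bias up to sign, in closed form. Finally, we show that identification is weak near unconfoundedness, where a bias of order $n^{-1/6}$ cannot be reliably detected.

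## 1 Introduction

A latent variable sensitivity analysis starts from a structural model in which unmeasured variables affect both treatment and outcomes. The analyst varies the parameters that the data do not determine and reports the resulting range of effects, called the ignorance region. Zheng et al. (2022), hereafter ZWDF, develop such an analysis for many outcomes. Residual correlations reveal how the confounders $U$ affect the outcomes. The strength of their association with the treatment, $R^2_{T\sim U\mid X}$, is left to the analyst.

Their construction has two layers. The first is a structural model in which $U$ has no parents and enters the outcomes additively. The second specifies the mean and covariance of $U$ given treatment and covariates, and requires only that $U$ be uncorrelated with the covariates. It is natural to read the first layer as making $U$ independent of the covariates, and the second as a convenient way to explore it. For a binary treatment these two readings are generally incompatible (Section 2). What, then, is the ignorance region of the structural model itself?

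In this paper we 1) show that for a binary treatment and a continuously distributed propensity score this region is a single point, apart from one explicit obstruction, 2) show how multiple outcomes weaken the assumptions needed, and find the exact region when only the first two moments of $U$ are free of the covariates, and 3) quantify the stability of these conclusions. None of this contradicts the bounds of ZWDF. It shows that they rely on a particular dependence between confounders and covariates.

Section 1.1 reviews earlier work and Section 2 gives the model. Section 3 states the results, and Section 4 shows why their hypotheses are needed. Section 5 returns to the application in ZWDF. Proofs are in Appendix A.

### 1.1 Related Literature

Many sensitivity analyses take the latent confounder to be independent of the covariates (Imbens, 2003; Dorie et al., 2016). Diegert et al. (2022) question the corresponding assumption in linear regression. Franks et al. (2020) point out that parametric latent variable models can make sensitivity parameters partly estimable. We show that independence and additivity can identify them without any parametric assumption. Breunig (2026) finds that variation in the propensity score also strengthens a different restriction on selection.

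Existing identification results without an excluded instrument typically restrict the response surface or the assignment mechanism. Heckman (1979) uses joint normality, and Gao and Wang (2023) use a parametric outcome equation. Rigobon (2003), Lewbel (2012) and Z. Liu et al. (2020) use heteroscedasticity together with an effect that does not vary with the covariate. More recently, J. Liu et al. (2026) use a multiplicative treatment model, and Tian and Zhi (2026) restrict the shape of a first-stage density ratio. Theorem 1 restricts neither function. Its price is an additive confounder that is fully independent of the covariates.

Full independence has been exploited for excluded instruments (Saengkyongam et al., 2022). The closest work is that of Loh (2023), who uses polynomial moment equations to obtain a finite identified set when the regressor and the instrument are discrete. Taking the regressor to be $(T,X)$ covers discrete covariates in our model, with a bound that grows with the number of support points. We treat continuous covariates, where the unknown effect is an arbitrary function, and obtain uniqueness by a different argument.

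With multiple outcomes, Zhou et al. (2024) identify effects in linear models under sparsity, and Kang et al. (2023) extend the bounds of ZWDF to several treatments. Theorem 2 requires no null effects. It compares covariance matrices across strata, as Rigobon (2003) does, but holds the confounder covariance fixed and lets the causal effects vary.

## 2 Setup

We observe outcomes $Y\in\mathbb R^q$, a treatment $T$ and covariates $X\in\mathbb R^p$. The structural model of ZWDF, in its no-interaction form, is

$$U=\epsilon_U,\qquad T=f_\epsilon(X,U),\qquad Y=g(T,X)+BU+\epsilon_Y. \tag{1}$$

Here $U\in\mathbb R^m$ has mean zero and identity covariance. The noise $\epsilon_Y$ has mean zero and diagonal covariance $\Delta$, and is independent of $(T,X,U)$. The matrix $B$, written $\Gamma\Sigma^{-1/2}$ by ZWDF, has full column rank. The function $g$ and the randomized assignment $f_\epsilon$ are unrestricted.

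**Assumption 1 (Exogenous confounders).** $U$ is independent of $X$.

Under this assumption the error $V:=BU+\epsilon_Y$ is independent of $X$. We write $\varphi_V$ for its characteristic function. Dependence of $U$ on $X$ through location alone is also covered, since $B\,E[U\mid X]$ can be absorbed into $g$.

For binary $T$, let $e(x)=P(T=1\mid X=x)$, and assume throughout that $0<e(x)<1$. The conditional effect is $\tau(x)=g(1,x)-g(0,x)$, and the population average treatment effect (PATE) is $E\,\tau(X)$. The observed difference in means at $x$ is $\tau(x)+b(x)$, where

$$b(x)=E[V\mid T=1,X=x]-E[V\mid T=0,X=x]$$

is the confounding bias.

**Definition 1 (Ignorance region).** A function $\tilde g$ is *compatible* if $Y-\tilde g(T,X)$ has mean zero and is independent of $X$. The ignorance region $\mathcal I$ is the set of effect functions $\tilde g(1,\cdot)-\tilde g(0,\cdot)$ of compatible $\tilde g$, up to almost sure equality.

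Any model that satisfies (1) and Assumption 1 and reproduces the observed law has a compatible response surface, whatever its number of confounders. Conversely, a compatible $\tilde g$ gives such a model, with the standardized residual as confounder and no noise. We do not impose latent positivity, which could only shrink $\mathcal I$.

ZWDF add to (1) the parameterization

$$E[U\mid t,x]=\rho\,\{t-e(x)\}/\sigma,\qquad \mathrm{Cov}(U\mid t,x)=I-\rho\rho',$$

where $\sigma^2=E[e(X)\{1-e(X)\}]$ and $\|\rho\|^2=R^2_{T\sim U\mid X}$. It implies

$$\mathrm{Cov}(U\mid X=x)=I+\Big[\frac{e(x)\{1-e(x)\}}{\sigma^2}-1\Big]\rho\rho'. \tag{2}$$

Thus it violates Assumption 1 unless $\rho=0$ or $e(1-e)$ is constant.

## 3 Ignorance Regions with Exogenous Confounders

### 3.1 Binary Treatments

Two conditions on a nonzero vector $d\in\mathbb R^q$ describe the obstruction to identification. The first is

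$$\varphi_V(s)=0\quad\text{whenever } s'd\in2\pi\mathbb Z\setminus\{0\}. \tag{3}$$

Equivalently, $a'V$ is uniformly distributed modulo $a'd$ for every contrast $a$ with $a'd\neq0$. For scalar $V$ this is the condition of Schuchman (1964) in quantization theory. The second is that, for some constant vector $u$,

$$b(x)=\frac{u}{e(x)\{1-e(x)\}}-\frac d2. \tag{4}$$

**Theorem 1.** *Assume (1) and Assumption 1. Let $T$ be binary, and let $E\exp(\delta\|V\|)<\infty$ for some $\delta>0$.*

*(a) Suppose that the law of $e(X)$ has no atoms. Then $\mathcal I=\{\tau\}$ unless (3) holds for some $d\ne0$.*

*More precisely, for any $\tilde\tau\in\mathcal I$, the difference $\tau-\tilde\tau$ takes countably many values almost surely. If it equals $d\neq0$ on a set of positive probability, then (3) holds, and (4) holds almost everywhere on that set. Any three members of $\mathcal I$ take at most two distinct values at almost every $x$.*

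*(b) Suppose instead that $X$ has connected support, on which $e$ and $\tau$ are continuous. Let $\mathcal I_c$ be the set of continuous members of $\mathcal I$. If $(T,V)$ is independent of $X$, then $\mathcal I_c=\{\tau-d:d\in\mathbb R^q\}$. Otherwise $\mathcal I_c$ has at most two members, and a second member has the form $\tau-d$ for a constant $d$ satisfying (3) and (4).*

In the setting of (b), the ignorance region therefore consists of one point, two points, or all constant shifts. The last case occurs only when the covariates play no role in assignment given $V$. Condition (3) fails whenever $\varphi_V$ has no zeros, which includes Gaussian errors and all other infinitely divisible errors. The analyst need not know the law of $V$, and competing models need not belong to the same family.

The proof rests on the following observation. A competing model has error $V+d(X)\{T-e(X)\}$. At frequencies where $s'd(x)$ is a multiple of $2\pi$, the binary variable $T$ drops out of the characteristic function, however it depends on $V$. Comparing two such frequencies shows that $d(x)$ cannot range over a continuum. Once $d$ is constant, variation in $e(x)$ forces (3).

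### 3.2 Factor Confounding

Model (1) makes the noise independent of treatment and covariates, which is often implausible. With one outcome some such restriction is unavoidable, because otherwise the whole regression residual could be called noise. Factor structure removes the need for it.

Say that a $q\times m$ matrix has the *row deletion property* if, whichever row is removed, the remaining rows contain two disjoint bases of $\mathbb R^m$.

**Fact 1** (Anderson and Rubin, 1956, Theorem 5.1). *Suppose that $\Gamma\Gamma'+\Delta=\tilde\Gamma\tilde\Gamma'+\tilde\Delta$, where $\Gamma,\tilde\Gamma$ are $q\times m$ and $\Delta,\tilde\Delta$ are diagonal. If $\Gamma$ has the row deletion property, then $\Gamma\Gamma'=\tilde\Gamma\tilde\Gamma'$.*

**Assumption 2 (Factor confounding with arbitrary noise).** The dimension $m$ is known, $B$ has the row deletion property, and $\Sigma_{t,x}=\mathrm{Cov}(U\mid t,x)$ is nonsingular. In place of the noise condition in (1), $\epsilon_{Y,j}=h_j(T,X,\xi_j)$, where $\xi_1,\dots,\xi_q$ are independent of each other and of $(T,X,U)$. Each $h_j(t,x,\xi_j)$ has mean zero and finite variance.

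Treatment and covariates may now change the whole noise distribution, so individual effects can be random.

**Proposition 1.** *Suppose that two models satisfying Assumptions 1 and 2, with response surfaces $g$ and $\tilde g$, give the same observed law. Suppose also that $U$ has an exponential moment in the first. Then $BU+(g-\tilde g)(T,X)$ has mean zero and is independent of $X$. Hence the ignorance region is contained in that of the noise-free outcome $g(T,X)+BU$, to which Theorem 1 applies with $V=BU$.*

**Corollary 1.** *Let $T$ be binary and suppose that $\tau$ is identified under Assumptions 1 and 2. Then so is the sensitivity parameter. With $L_{t,x}=B\Sigma_{t,x}B'$, $e=e(X)$, $b=b(X)$ and $\beta=E[e(1-e)b]$,*

$$R^2_{T\sim U\mid X}=\sigma^{-2}\,\beta'\big(E[L_{T,X}+e(1-e)bb']\big)^{\dagger}\beta,$$

*where $\dagger$ denotes the pseudoinverse.*

### 3.3 Multiple Outcomes and Null Controls

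With several outcomes, second moments can replace independence, and the treatment need not be binary. In this subsection $X$ is discrete and the noise is as in (1). The treatment has conditional mean $\mu_x$ and conditional variance $\sigma_x^2\in(0,\infty)$.

**Assumption 3 (Constant confounder covariance).** For every $x$, $\mathrm{Cov}(U\mid X=x)=I$ and $E[U\mid t,x]=\rho_x(t-\mu_x)/\sigma_x$, with $\|\rho_x\|<1$.

This holds under the covariate-dependent parameterization in Appendix B of ZWDF. Linearity in $t$ is automatic for binary $T$.

Put $v_x=B\rho_x$. The bias in comparing $t_1$ with $t_2$ at $x$ is $v_x(t_1-t_2)/\sigma_x$, and the observed residual covariance is

$$S_x:=E[\mathrm{Cov}(Y\mid T,X)\mid X=x]=BB'+\Delta-v_xv_x'. \tag{5}$$

Call a family $(w_x)$ *admissible* if it takes the place of $(v_x)$ in some model that satisfies (1) and Assumption 3 and gives the same observed law.

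**Theorem 2.** *Assume (1) and Assumption 3, and let $r$ be the dimension of the span of the $v_x$. Up to an arbitrary sign at each $x$, the admissible families are as follows.*

*(a) If $S_x$ is constant, then $w_x$ is a constant vector, and every vector in the column space of $B$ is possible.*

*(b) If $S_x$ is not constant and $r=1$, write $v_x=a_xu$. The admissible families are $w_x=(a_x^2+k)^{1/2}u$ with $k\ge-\inf_x a_x^2$.*

*(c) If $r=2$, they are $(v_x)$ and one further family for each hyperbola centered at the origin that contains all the $v_x$. There is at most one such hyperbola if three of the $v_x$ are pairwise linearly independent.*

*(d) If $r\ge3$, only $(v_x)$ is admissible. If $v_1,v_2,v_3$ are linearly independent and $D_j=S_j-S_1$, then*

$$v_1v_1'=2D_2(D_2+D_3)^\dagger D_3. \tag{6}$$

The right side of (6) has the form of a matrix harmonic mean (Anderson and Duffin, 1969). Its hypothesis can be checked from the observed law, since it says that $D_2+D_3$ has rank three. The theorem needs neither a known number of confounders nor an identified factor model.

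Case (a) is the homoscedastic setting of ZWDF. It is the only case in which the bias can range over all $m$ confounder directions when $m\geq 2$.

A null control outcome $c$ reveals the $c$th coordinate of each $v_x$. One null control therefore identifies all effects in case (b), provided $u_c\ne0$. In case (d) it does so at every $x$ where that coordinate is nonzero. Under the parameterization of ZWDF, identifying all effects without fixing $R^2_{T\sim U\mid X}$ requires null controls whose loadings have rank $m$.

### 3.4 Robustness

Formula (6) tolerates both sampling error and variation in $\mathrm{Cov}(V\mid X)$. In the next result $\eta$ bounds their combined effect, and matrix norms are spectral norms.

**Proposition 2.** *Suppose that $\|\hat D_j-(v_1v_1'-v_jv_j')\|\le\eta$ for $j=2,3$, and let $N=\max_j\|\hat D_j\|$. Let $\hat M$ be the rank-three truncation of the singular value decomposition of $\hat D_2+\hat D_3$, with third singular value $\lambda>0$. If $\eta\le\lambda/4$, then*

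$$\|2\hat D_2\hat M^\dagger\hat D_3-v_1v_1'\|\le52\,\eta N^2/\lambda^2 .$$

This is a sensitivity analysis indexed by the failure of exogeneity, and it needs no limit on the strength of confounding.

When the residuals are nearly homoscedastic, $\lambda$ is small and we turn to third moments. Fix a contrast $a$, and let $m_k(t,x)$ be the $k$th central moment of $a'Y$ given $(t,x)$.

**Theorem 3.** *Assume (1) and Assumption 1, with $T$ binary and $E\|V\|^3<\infty$.*

*(a) Outside a null set of covariate values, the following holds. Let $e_i=e(x_i)$ satisfy $e_1(1-e_1)\ne e_2(1-e_2)$. If $m_2$ and $m_3$ each vary by at most $\eta\le1$ over the four cells $(t,x_i)$, then*

$$|a'b(x_i)|\le C\eta^{1/3},\qquad i=1,2,$$

*where $C$ depends only on $e_1$ and $e_2$. In particular, if $m_2$ and $m_3$ are constant and $e(X)\{1-e(X)\}$ is not almost surely constant, then $a'b(X)=0$ almost surely.*

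*(b) Let $P_0$ be a model with no effect, in which $Y\sim N(0,1)$ is independent of $(T,X)$ and $e_0\le e(X)\le1-e_0$ for some $e_0>0$. There is $c=c(e_0)>0$ such that, for every $n$, some model $P_1$ satisfying (1) and Assumption 1, with Gaussian $U$, has the following property. Every estimator of the PATE from $n$ independent observations errs by at least $cn^{-1/6}$ with probability at least $1/4$, under $P_0$ or under $P_1$.*

With discrete covariates, the cell moments under $P_0$ can be estimated to order $n^{-1/2}$. Part (a) then bounds the bias at order $n^{-1/6}$, and part (b) shows that this exponent cannot be improved.

## 4 Examples

**The exceptional case occurs.** Let $Z$ be uniform on $(0,1)$ and let $H$ be a centered nondegenerate Gaussian vector, with $Z,H,X$ independent. Put

$$T=1\{Z<e(X)\},\qquad V=d(Z-\tfrac12)+H.$$

This is a version of the linear probability selection model of Olsen (1980). The variable $Z+T-e(X)$ is the fractional part of $Z-e(X)$, so it is uniform and independent of $(X,H)$. Hence $V+d\{T-e(X)\}$ is independent of $X$, and both $\tau$ and $\tau-d$ belong to $\mathcal I$. Both models satisfy latent positivity when the standardized error is taken as the confounder.

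The two errors have the same law, so a discontinuous effect function may switch between the two values. This is why the count in Theorem 1(a) is pointwise.

**Tails matter.** Finiteness of all moments cannot replace the exponential moment.

**Proposition 3.** *Let $q=1$, and let $V$ have density proportional to $\exp(-|y|^\alpha)$, where $0<\alpha\le2$. Then $\varphi_V$ has no zeros. If $\alpha\ge1$, the effect is identified for every binary assignment with an atomless propensity score. If $\alpha<1$, there is such an assignment, with $X$ uniform on an interval of positive numbers, for which $\tau(x)$ and $\tau(x)-x$ both belong to $\mathcal I$. Both models satisfy latent positivity.*

**A nonconstant propensity score is not enough.** Let $e(X)$ take the two values $1/3$ and $2/3$, and let $V$ be independent of $(T,X)$. The event $A$ that a unit receives its less likely treatment is independent of $X$. Hence $V+d\,1_A$ is independent of $X$ for every $d$.

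**Two treatment levels are special.** Let $V\sim N(0,1)$ have density $\phi$, let $p$ be the $N(0,1/2)$ density, and let $X$ be uniform on $[1,2]$. Given $V=y$ and $X=x$, assign levels 1 and 2 with probabilities $\gamma x\,p(y)/\phi(y)$ and $\gamma x\,p(y-x)/\phi(y)$, where $\gamma>0$ is small. Assign level 0 otherwise. Adding $x$ to the error at level 1 and subtracting $x$ at level 2 exchanges the two subdensities. The new error is again $N(0,1)$ for every $x$, so the effects are not identified.

## 5 Implications for the Study of Light Alcohol Consumption

ZWDF estimate the effects of light drinking on ten biomarkers. They fit Gaussian residuals with a constant covariance, and they find that the propensity score varies substantially with age. If the fitted law were exact and the confounders exogenous, Theorem 3(a) would make all ten biases zero. This includes the bias for methylmercury, which they have good reason to believe is not zero.

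The fitted law, exogeneity and the null control assumption therefore cannot all hold exactly in model (1). The parameterization of ZWDF gives up exogeneity through (2). One could instead keep exogeneity and treat the fitted law as an approximation, since Theorem 3(b) shows that the departures implied by moderate confounding can be hard to detect. We have not reanalyzed the data.

## 6 Discussion

Independence between latent confounders and covariates can look like a normalization. In an additive model with a binary treatment, it is an identifying assumption. A sensitivity analysis that imposes it may be varying a parameter that the population already determines. When it is credible, it allows a covariate to act as an instrument even if that covariate affects the outcomes directly and modifies the treatment effect.

The results depend on additivity, and they do not cover confounder loadings $B$ that vary with treatment or covariates. Theorem 1 concerns identification only. The optimal estimation rate for a smooth effect function in that setting remains open.

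## A Theory

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $V$ and $W$ be real random variables with mean zero and exponential moments. Let $\mathcal D$ be the set of $d\ne0$ for which some $e\in(0,1)$ satisfies*

$$\varphi_W(2\pi k/d)=\exp(-2\pi ike)\,\varphi_V(2\pi k/d),\qquad k=1,2. \tag{7}$$

*For each $\eta>0$, only finitely many $d\in\mathcal D$ have $|d|\ge\eta$. In particular, $\mathcal D\cup\{0\}$ is closed and countable.*

*Proof.* Suppose otherwise. Then the points $2\pi/d$, $d\in\mathcal D$, have a finite accumulation point. Both characteristic functions extend analytically to a strip around the real axis, and so does

$$F(s)=\varphi_W(2s)\varphi_V(s)^2-\varphi_V(2s)\varphi_W(s)^2.$$

By (7), $F(2\pi/d)=0$ for every $d\in\mathcal D$. Hence $F\equiv0$.

Near zero, put $\psi=\log(\varphi_W/\varphi_V)$ with $\psi(0)=0$. Then $\psi(2s)=2\psi(s)$ for small $s$, so

$$\psi(s)=\lim_{n\to\infty}2^n\psi(2^{-n}s)=s\psi'(0)=is(EW-EV)=0.$$

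By analyticity, $\varphi_W\equiv\varphi_V$. Since $\exp(-2\pi ie)\ne1$, equation (7) with $k=1$ now gives $\varphi_V(2\pi/d)=0$ for every $d\in\mathcal D$. These zeros accumulate, so $\varphi_V\equiv0$. This contradicts $\varphi_V(0)=1$. ∎

Now let $\tilde g$ be compatible, and put $W=Y-\tilde g(T,X)$ and $d(x)=\tau(x)-\tilde\tau(x)$. Fix regular conditional laws given $X$. Call $x$ *regular* if $V$ and $W$ have their marginal laws given $X=x$. Almost every $x$ is regular.

Both errors have mean zero, so at a regular $x$,

$$W=V+d(x)\{T-e(x)\}. \tag{8}$$

In particular, $W$ has an exponential moment. Because $T$ is binary,

$$\varphi_W(s)=\exp\{-ie(x)s'd(x)\}\Big(\varphi_V(s)+\big[\exp\{is'd(x)\}-1\big]\,E[T\exp(is'V)\mid X=x]\Big). \tag{9}$$

If $d_j(x)\ne0$, take $s$ to be $2\pi k/d_j(x)$ times the $j$th coordinate vector. This gives (7) for $(V_j,W_j)$. By Lemma 1, the values of each $d_j$ at regular points lie in a closed countable set.

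**Lemma 2.** *Suppose that $d(x)=d\ne0$ on a set $A$ of regular points on which $e$ takes infinitely many values. Then (3) holds, and (4) holds on $A$.*

*Proof.* Let $s'd=2\pi k$ for an integer $k\ne0$. By (9), $\varphi_W(s)=\exp\{-2\pi ike(x)\}\varphi_V(s)$ for all $x\in A$. The map $e\mapsto\exp(-2\pi ike)$ is at most $|k|$-to-one on $(0,1)$, so the exponential takes two different values on $A$. Thus $\varphi_V(s)=0$.

Next, $\mathrm{Cov}(V,T\mid X=x)=e(x)\{1-e(x)\}b(x)$. Taking covariances in (8) gives

$$\mathrm{Cov}(W)-\mathrm{Cov}(V)=du_x'+u_xd',\qquad u_x=e(x)\{1-e(x)\}\{b(x)+d/2\}.$$

The linear map $u\mapsto du'+ud'$ is injective. Indeed, if $du'+ud'=0$, the trace gives $d'u=0$, and multiplying by $d$ then gives $u=0$. Hence $u_x$ is constant on $A$. ∎

*Proof of (a).* The function $d(\cdot)$ takes countably many values almost surely. If it is not almost surely zero, it equals some $d\ne0$ on a set of positive probability. On any such set $e$ takes infinitely many values, because $e(X)$ has no atoms. Lemma 2 gives (3) and (4).

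For the last assertion, every compatible error has an exponential moment. We may therefore let one of the three members play the role of $\tau$. Suppose that all three are distinct with positive probability. Then the other two equal $\tau-d$ and $\tau-\tilde d$ on a set of positive probability, for distinct nonzero constants $d$ and $\tilde d$. Subtracting the two versions of (4) gives

$$e(x)\{1-e(x)\}(d-\tilde d)=2(u-\tilde u). \tag{10}$$

So $e$ takes at most two values almost everywhere on that set, a contradiction.

*Proof of (b).* Regular points are dense in the support of $X$. Hence each continuous function $d_j$ maps the connected support into a closed countable set, and $d(\cdot)$ is constant.

If $e$ is not constant, continuity and connectedness imply that it takes infinitely many values on every set of probability one. Lemma 2 applies to any nonzero $d$, and (10) rules out two different nonzero values.

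If $e$ is constant and $d\ne0$, then (9) shows that $E[T\exp(is'V)\mid X=x]$ is the same at all regular $x$ whenever $s'd\notin2\pi\mathbb Z$. By continuity this holds for all $s$. Since $V$ is independent of $X$, so is $(T,V)$. Conversely, if $(T,V)$ is independent of $X$, then so is $V+d(T-e)$ for every $d$. ∎

### A.2 Proof of Proposition 1 and Corollary 1

*Proof of Proposition 1.* We use a log-characteristic-function argument in the style of Kotlarski (1967). Condition on $(T,X)=(t,x)$ outside a null set, and mark the second model with tildes. The matrix $B\Sigma_{t,x}^{1/2}$ has the row deletion property. Fact 1 gives $B\Sigma_{t,x}B'=\tilde B\tilde\Sigma_{t,x}\tilde B'$, so $B$ and $\tilde B$ have the same column space.

Equating the two conditional characteristic functions of $Y$ gives, near zero,

$$\log\varphi_{BU}(s)-\log\varphi_{\tilde B\tilde U}(s)=is'(\tilde g-g)+\sum_j\psi_j(s_j). \tag{11}$$

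Here $\psi_j$ is the difference between the log characteristic functions of the two $j$th noise terms, so $\psi_j(0)=\psi_j'(0)=0$.

Row $j$ of $B$ is a combination of the other rows. Hence some vector $a$ has $a_j\ne0$ and $B'a=\tilde B'a=0$. The left side of (11) is constant in the direction $a$. Differentiate in that direction, and compare the results at the origin and at a point on the $j$th axis. This gives $a_j\psi_j'(s_j)=0$, so $\psi_j=0$ near zero.

Thus $\tilde B\tilde U$ and $BU+g-\tilde g$ have conditional characteristic functions that agree near zero. They therefore have the same moments of all orders. The second has an exponential moment, so their conditional laws coincide. Averaging over $t$ given $x$, and using Assumption 1 for $\tilde U$, completes the proof. ∎

*Proof of Corollary 1.* Fact 1 identifies $L_{t,x}$, and $\tau$ identifies $b$. Since $E[BU\mid t,x]=b(x)\{t-e(x)\}$,

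$$BB'=E[L_{T,X}+e(1-e)bb'],\qquad B\,\mathrm{Cov}\{U,T-e(X)\}=\beta.$$

By definition, $R^2_{T\sim U\mid X}=\|\mathrm{Cov}\{U,T-e(X)\}\|^2/\sigma^2$. The formula follows from $B'(BB')^\dagger B=I$. ∎

### A.3 Proof of Theorem 2 and Proposition 2

*Proof of Theorem 2.* By (5), every admissible family satisfies

$$w_xw_x'-v_xv_x'=K\quad\text{for all }x, \tag{12}$$

for a constant matrix $K$.

Conversely, suppose that (12) holds and $w_x=B\zeta_x$. The matrix $M=I-\rho_x\rho_x'+\zeta_x\zeta_x'$ is positive definite. It equals $I+B^\dagger K(B^\dagger)'$, so it is constant. With $Z=(T-\mu_X)/\sigma_X$, put

$$\tilde U=M^{-1/2}\{U+(\zeta_X-\rho_X)Z\},\qquad\tilde B=BM^{1/2},\qquad\tilde g(T,X)=g(T,X)-(w_X-v_X)Z.$$

Then $Y=\tilde g+\tilde B\tilde U+\epsilon_Y$, and $\epsilon_Y$ is independent of $(T,X,\tilde U)$. Assumption 3 holds with $\tilde\rho_x=M^{-1/2}\zeta_x$, whose norm is less than one because $M-\zeta_x\zeta_x'$ is positive definite. Generating $T$ from its conditional law given $(X,\tilde U)$ shows that $(w_x)$ is admissible.

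It remains to solve (12). Clearly $K$ has rank at most two.

- If $K=0$, then $w_x=\pm v_x$.
- If $K$ has rank one, then $v_x$ and $w_x$ are linearly dependent, and both lie in the column space of $K$. Hence $r\le1$.
- If $K$ has rank two, then $A=[w_x\ v_x]$ has full column rank and $K=A\,\mathrm{diag}(1,-1)A'$. Every $v_x$ lies in the column space of $K$, so $r\le2$. Moreover, $v_x'K^\dagger v_x=-1$ for all $x$.

The last step uses the identity $(A\Lambda A')^\dagger=(A^\dagger)'\Lambda^{-1}A^\dagger$, valid when $A$ has full column rank and $\Lambda$ is invertible.

In case (a), (12) says that $w_xw_x'$ is constant. In case (b), a matrix $K$ of rank two would make $a_x^2$ constant, which is excluded. So $K=kuu'$, and the stated families follow.

In case (c), a nonzero $K$ defines the centered hyperbola $y'K^\dagger y=-1$ in the plane of the $v_x$, and this hyperbola contains them all. Conversely, each such hyperbola defines a unique $K$ on that plane with one positive and one negative eigenvalue. On the plane,

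$$\det(K+v_xv_x')=\det(K)\,(1+v_x'K^\dagger v_x)=0.$$

Since $K+v_xv_x'$ also has a positive eigenvalue, it equals $w_xw_x'$ for some $w_x$ in the plane. A quadratic form on a plane is determined by its values at three pairwise independent vectors, which gives the uniqueness claim.

In case (d), $K=0$. With $A=[v_1\ v_2\ v_3]$,

$$D_2=A\,\mathrm{diag}(1,-1,0)A',\qquad D_3=A\,\mathrm{diag}(1,0,-1)A'.$$

The pseudoinverse identity gives $D_2(D_2+D_3)^\dagger D_3=A\,\mathrm{diag}(\tfrac12,0,0)A'$, which is (6). ∎

*Proof of Proposition 2.* Put $D_j=v_1v_1'-v_jv_j'$ and $M=D_2+D_3$. This matrix has rank at most three and lies within $2\eta$ of $\hat D_2+\hat D_3$. Its third singular value is therefore at least $\lambda/2$. So the $v_j$ are independent and (6) holds. Also $\|\hat M-M\|\le4\eta$.

For matrices of equal rank, Wedin (1973) gives

$$\|\hat M^\dagger-M^\dagger\|\le\tfrac{1+\sqrt5}{2}\,\|\hat M^\dagger\|\,\|M^\dagger\|\,\|\hat M-M\|,$$

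and the right side is at most $16\eta/\lambda^2$. Now write

$$\hat D_2\hat M^\dagger\hat D_3-D_2M^\dagger D_3=\hat D_2(\hat M^\dagger-M^\dagger)\hat D_3+(\hat D_2-D_2)M^\dagger\hat D_3+D_2M^\dagger(\hat D_3-D_3).$$

The norm is at most $16\eta N^2/\lambda^2+2\eta N/\lambda+2\eta(N+\eta)/\lambda$. Since $\lambda\le2N$ and $\eta\le N/2$, this is at most $26\eta N^2/\lambda^2$. ∎

### A.4 Proof of Theorem 3

Write $Z=\{T-e(X)\}/[e(X)\{1-e(X)\}]^{1/2}$.

*Proof of (a).* Let $x_1,x_2$ be values at which $V$ has its marginal law. Put $v_i=\{e_i(1-e_i)\}^{1/2}a'b(x_i)$ and $s_i=E[Z^3\mid x_i]$. Since $s_i^2=1/\{e_i(1-e_i)\}-4$, we have $|s_1|\ne|s_2|$.

Given $X=x_i$, the error $a'V$ equals $v_iZ$ plus the regression residual. Hence

$$E(a'V)^2=v_i^2+E[m_2\mid x_i],\qquad E(a'V)^3=s_iv_i^3+3v_iE[Zm_2\mid x_i]+E[m_3\mid x_i].$$

Also $|E[Zm_2\mid x_i]|\le\eta/2$. Label the strata so that $v:=|v_1|\ge|v_2|$. Subtracting across strata gives

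$$v^2-v_2^2\le\eta,\qquad|s_1v_1^3-s_2v_2^3|\le\eta(1+3v).$$

The first inequality implies $v^3-|v_2|^3\le\frac32v\eta$. Therefore

$$\big||s_1|-|s_2|\big|\,v^3\le\eta\big(1+3v+\tfrac32|s_2|v\big).$$

For $\eta\le1$ this bounds $v$ by a constant depending only on $e_1$ and $e_2$. Substituting that bound on the right gives $v\le C\eta^{1/3}$. The last assertion follows by taking $\eta=0$.

*Proof of (b).* Fix $v\in(0,1]$, and put $W=Y+vZ$ under $P_0$. Define $P_1$ as follows. Keep the law of $X$, and draw $V\sim N(0,1+v^2)$ independently of it. Draw $T$ given $(V,X)$ from the $P_0$ law of $T$ given $(W,X)$. Finally set $Y=V-vZ$, where $Z$ is the same function of $(T,X)$ as before. This model satisfies (1) and Assumption 1, and its PATE is at most $-2v$.

The map $(Y,T,X)\mapsto(Y+vZ,T,X)$ is a bijection. In the new coordinates the two models differ only in the law of the first coordinate given $X$. Hence $\chi^2(P_0\,\|\,P_1)$ is the average $\chi^2$ divergence of the law of $W$ given $X$ from $N(0,1+v^2)$.

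Let $H_k$ be the orthonormal Hermite polynomials, and put $\theta=v^2/(1+v^2)\le\frac12$. Under $P_0$,

$$E\big[H_k(W/\sqrt{1+v^2})\mid X\big]=\theta^{k/2}E[H_k(Z)\mid X].$$

This vanishes for $k=1,2$. Parseval's identity and Mehler's formula give

$$\chi^2(P_0\,\|\,P_1)=E\sum_{k\ge3}\theta^k\big(E[H_k(Z)\mid X]\big)^2\le8\theta^3\,E\sum_{k\ge0}2^{-k}H_k(Z)^2=\frac{16\,\theta^3}{\sqrt3}E\exp(Z^2/3).$$

Since $Z^2\le1/e_0$, this is at most $Cv^6$ with $C=C(e_0)$.

Take $v=cn^{-1/6}$. The total variation distance between the $n$-fold products is at most $\frac12\{\exp(Cc^6)-1\}^{1/2}$, which is at most $\frac12$ for small $c$. The two PATEs differ by at least $2v$. So, for any estimator, the probabilities of an error of at least $v$ under the two models sum to at least $\frac12$. ∎

### A.5 Proof of Proposition 3

Let $f$ be the density of $V$. The function $t\mapsto\exp(-t^{\alpha/2})$ is completely monotone, so $f$ is a scale mixture of centered Gaussian densities and $\varphi_V>0$. For $\alpha\ge1$, Theorem 1(a) applies.

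Let $\alpha<1$ and put $\omega(y)=\exp(|y|^\alpha)$. Subadditivity of $|y|^\alpha$ gives

$$f(y)/\omega(z)\le f(y-z)\le f(y)\,\omega(z). \tag{13}$$

We first build a function comparable to $f$ whose Fourier transform has compact support, using the product of Ingham (1934). Choose $\beta\in(\alpha,1)$ and $t_j=cj^{-1/\beta}$ with $\sum_jt_j=1$. Put

$$\psi(y)=\prod_{j\ge1}\frac{\sin t_jy}{t_jy},\qquad\chi(y)=\psi(y)\frac{\sin3y}{\pi y},\qquad G=\psi^2*f.$$

At least $\lfloor(c|y|/2)^\beta\rfloor$ factors in the product have absolute value at most $\frac12$. Thus $\psi$ is $O\{\exp(-c'|y|^\beta)\}$ for some $c'>0$. Termwise differentiation gives the same bound for $\psi'$. Hence $M:=\int|\chi'|\,\omega$ is finite, and (13) gives $c_1f\le G\le c_2f$ for positive constants $c_1,c_2$.

The function $\psi$ is the characteristic function of a law on $[-1,1]$. With the convention $\hat G(s)=\int \exp(-isy)G(y)\,dy$, it follows that $\hat G$ is supported in $[-2,2]$ and that $\hat\chi=1$ there. Thus $G=\chi*G$ and $G^{(n+1)}=\chi'*G^{(n)}$. By (13) and induction,

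$$|G^{(n)}|\le c_2M^nf.$$

Write $z/\{1-\exp(-z)\}=\sum_{n\ge0}\kappa_nz^n$ for $|z|<2\pi$. The coefficients are bounded and $\kappa_0=1$. For $\gamma>0$ and $0<x\le x_0$, define

$$a_x=\frac\gamma x\sum_{n\ge0}\kappa_nx^nG^{(n)}.$$

If $x_0<\pi$ is small enough, the series converges in $L^1$ and uniformly, and $|xa_x/\gamma-G|\le G/2$. We may then choose $\gamma$ so that $0<a_x<f$ for all $x\in[x_0/2,x_0]$. Taking Fourier transforms gives $\{1-\exp(-isx)\}\hat a_x(s)=\gamma\, is\,\hat G(s)$, that is,

$$a_x(y)-a_x(y-x)=\gamma G'(y). \tag{14}$$

Let $X$ be uniform on $[x_0/2,x_0]$ and independent of $V$. Set $P(T=1\mid V=y,X=x)=a_x(y)/f(y)$. Then $e(x)=\gamma\hat G(0)/x$, so $e(X)$ has no atoms and $xe(x)$ is constant. By (14), the density of $V+XT$ given $X=x$ is

$$f(y)-a_x(y)+a_x(y-x)=f(y)-\gamma G'(y),$$

which does not depend on $x$. Hence $V+X\{T-e(X)\}$ has mean zero and is independent of $X$, and $\tau(x)-x$ belongs to $\mathcal I$. Both $a_x$ and $f-a_x$ are strictly positive, so latent positivity holds in both models. ∎
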